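# When Are Source Data Unnecessary? Solvability of Private Multi-Source-Free Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-source-free domain adaptation (MSFDA) withholds source data to protect privacy and save storage, but its existing guarantees enforce neither goal. We ask what is lost when each source may publish only one short, differentially private message before the target is known. We treat hypothesis classes definable in an o-minimal structure, which include all fixed ReLU, sigmoid and attention architectures. The target is a perturbed image of a source under an unknown element of a definable group, so their supports may be disjoint.

We prove a dichotomy. If a transformation acts on the class with finite order greater than one, distribution-free adaptation is impossible even with the source data. Otherwise, a purely private message of polylogarithmic length attains the minimax rate of learners that see the source data, up to logarithmic factors. This holds even when no accurate private source *predictor* exists. For arbitrary definable groups, a private message can still simulate distribution alignment. Finite VC dimension, however, is not enough. We construct a class of VC dimension at most two on which private or bounded-length messages are essentially useless, even without domain shift.

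## 1 Introduction

Unsupervised domain adaptation (UDA) uses labeled source data to classify an unlabeled target domain [1]. Source-free methods replace these data with trained models [2, 3]. Dong et al. [4] asked whether the resulting problem, MSFDA, is solvable. They gave a positive answer for classes of finite Natarajan dimension when the source predictors are accurate, some source is close to the target in total variation, and confident predictions are correct.

However, this does not tell us whether source data can really be dispensed with. A model with unrestricted real weights can contain its entire training set. The problem acquires its intended meaning only when privacy or storage is a constraint. Moreover, a source that is close in total variation needs little adaptation.

Imposing privacy appears at first to end the discussion. Even thresholds on the real line have no distribution-free private learner [5], so the accurate source predictors assumed in [4] are unavailable.

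But a source need not publish a predictor. For a threshold, it can publish the noisy fraction of its points that the threshold labels positive. The target then cuts its own data at the same quantile. This message is short and private, and it survives every increasing change of scale. We show that every neural network has a description of this kind, and that some VC classes do not. Our contributions are the following.

- We characterize solvability for all definable classes and groups. Whenever UDA is solvable, a private source-free protocol attains the optimal rate up to logarithmic factors (Theorem 1). No margin, density, moment or confidence assumption is needed.
- For groups that fail the criterion, we show that a private protocol still achieves the guarantee of aligning the two domains with the source data in hand (Theorem 2).
- We show that finite VC dimension does not imply solvability under either constraint, for any number of sources (Theorem 3).

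## 2 Related Work

**Unsupervised Domain Adaptation.** Discrepancy bounds [1] can be vacuous after a large transformation of the inputs. Symmetries are a known obstruction to identifying the transformation [6, 7], and triangular transport has been used for adaptation with source data [8]. The impossibility half of Theorem 1 is a version of the symmetry argument. The new part is its converse, which is uniform over all distributions and needs no source data.

**Source-Free Domain Adaptation.** Besides [4], guarantees are known for targets that are mixtures of the sources [3, 9]. They do not limit what the source models reveal, as [9] notes explicitly. Eastwood et al. [10] store feature statistics to undo measurement shift, an empirical precursor of our setting.

**Private Learning.** A class admits a private learner exactly when its Littlestone dimension is finite [5]. Every VC class becomes privately learnable if the private party sees public unlabeled data *before* its release [11, 12]. In MSFDA the unlabeled data arrive afterwards. Non-interactive results with public data are known for halfspaces under distributional assumptions [13]. A recent lower bound based on random graphs [14] concerns partial and infinite-label classes, with no unlabeled data at the receiver. Our results show that neither the VC nor the Littlestone dimension characterizes the source-free setting.

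**Borrowed Techniques.** Identifying a set by its correlations goes back to Chow [15], and our halving step adapts the median mechanism [16]. Privacy comes from the exponential mechanism with the inverse sensitivity score [17, 18]. The lower bound uses Ramsey homogenization as in [5], stability of Hilbert space [19, 20], and a crude form of the max-information bound of [21]. Its use of a double cover was suggested by agreement testing [22].

## 3 Problem Setting

A domain is a distribution $P$ on $\mathcal X\times[K]$, with marginal $P_X$. For a class $\mathcal H$ of maps $\mathcal X\to[K]$, write
$$\mathcal L_P(h)=P(h(x)\ne y),\qquad \mathcal E_P(h)=\mathcal L_P(h)-\inf_{h'\in\mathcal H}\mathcal L_P(h').$$
Each source $P^1,\dots,P^n$ has $m\ge3$ labeled i.i.d. examples. The target $P^t$ has an unlabeled i.i.d. sample $T$ of size $m$.

In a *source-free protocol*, each source publishes one message computed from its own sample. The target computes a predictor from the messages and $T$. A message $Z$ is *$(\alpha,\tau)$-private* if
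$$\Pr[Z(S)\in E]\le e^\alpha\Pr[Z(S')\in E]+\tau$$
for all events $E$ and all samples $S,S'$ that differ in one example. It is *$\alpha$-private* if $\tau=0$. The target may use its own data freely.

## 4 Theoretical Analysis

Fix an o-minimal expansion of the real field. An example is the real field with exponentiation [23], whose *definable* sets are those described by first-order formulas in $+,\times,<,\exp$ and real constants. A *definable family* consists of the fibers of one definable set.

**Assumption 1 (Tame Class.)** *The set $\mathcal X\subseteq\mathbb R^d$ is definable, and $\mathcal H=\{h_\theta\}$ for a definable map $(\theta,x)\mapsto h_\theta(x)$.*

**Assumption 2 (Transformation Shift.)** *A definable group $G$ acts definably on $\mathcal X$, and $h\circ g\in\mathcal H$ for all $h\in\mathcal H$ and $g\in G$.*

The closure condition can always be arranged by adding $g$ to the parameters. Let $gP$ be the law of $(gx,y)$ for $(x,y)\sim P$. The *residual shift* of source $i$ is
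$$\sigma_i=\inf_{g\in G}d_{\rm TV}(gP^i,P^t).$$
The protocol knows neither $g$ nor $\sigma_i$.

Let $G_0=\{g:h\circ g=h\text{ for all }h\in\mathcal H\}$, a definable normal subgroup. The quotient $G/G_0$ is *torsion-free* if it has no element of finite order greater than one. This holds, for example, for the group of all affine maps whose matrix is upper triangular with positive diagonal.

**Theorem 1** *Suppose Assumptions 1 and 2 hold.*

*(a) If $G/G_0$ has an element of finite order $q\ge2$, then for every $m$, every learner has worst-case expected excess risk at least $1/(2q)$. This holds on realizable instances with all $\sigma_i=0$, even if the learner knows the source distributions.*

*(b) Otherwise there is $C=C(\mathcal H,G)$ such that, for all $m$ and $\alpha>0$, there is an $\alpha$-private protocol with messages of at most $C\log^Cm$ bits and the following guarantee. For all domains and all $\beta\in(0,1)$, the predictor $\hat h^i\in\mathcal H$ decoded from message $i$ satisfies, with probability at least $1-\beta$,*
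$$\mathcal E_{P^t}(\hat h^i)\le r(\sigma_i):=C\log^Cm\left(\sigma_i+\sqrt{\frac{\log(2/\beta)}m}+\frac{\log(2/\beta)}{\alpha m}\right).\tag{1}$$

If two hypotheses disagree at a point, the standard two-point bound there gives excess risk $\Omega(\sigma_i+m^{-1/2})$ even for a learner that sees the source sample. For constant $\alpha$, withholding that sample therefore costs only logarithmic factors.

Multiple sources help by making a small residual shift available.

**Corollary 1** *In case (b), each of the following holds with probability at least $1-(n+1)\beta$.*

*(i) If more than half of the sources have $\sigma_i\le\sigma$, the target can select, without labels, a predictor of risk at most $3\inf_{\mathcal H}\mathcal L_{P^t}+5r(\sigma)$.*

*(ii) With $m'$ additional labeled examples, it can select one of excess risk at most $r(\min_i\sigma_i)+\sqrt{2\log(2n/\beta)/m'}$.*

Suppose the sources are drawn independently from a meta distribution, as in [4], and each has $\sigma_i\le\sigma$ with probability $p$. Then $\min_i\sigma_i\le\sigma$ with probability $1-(1-p)^n$. If $p>1/2$, the hypothesis of (i) holds with probability at least $1-e^{-2n(p-1/2)^2}$.

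Case (a) is a worst-case statement. For rotations or general affine maps, one would still use source data to find a transformation that fools a class of discriminators, and then transport a source predictor along it. The next theorem obtains the same guarantee without the data.

**Theorem 2** *Suppose Assumptions 1 and 2 hold, with no condition on torsion. Fix a definable family $\mathcal D$ of subsets of $\mathcal X$, and $\epsilon,\alpha,\beta>0$. There is $\sigma_0>0$ such that, for all large $m$, some $\alpha$-private protocol with messages of $\mathrm{polylog}(m)$ bits has the following guarantee. Whenever $\sigma_i\le\sigma_0$, with probability at least $1-\beta$ there is $g\in G$ with*
$$\sup_{A\in\mathcal D}|gP^i_X(A)-P^t_X(A)|\le\epsilon\qquad\text{and}\qquad\mathcal E_{gP^i}(\hat h^i)\le\epsilon .$$

Thus the protocol succeeds on every such instance for which all approximate alignments transport good predictors to good predictors. Finally, Assumption 1 cannot be replaced by finite VC dimension.

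**Theorem 3** *There is a binary class of VC dimension at most two, on a countable set, with the following property. Let all $n$ sources and the target equal one realizable domain $P$. Allow the sources to pool their samples and to use public randomness, and allow the target any fixed number of unlabeled examples. If the joint message is $(\alpha,\tau)$-private for some finite $\alpha$, then*
$$\sup_P\ \mathbb E\,\mathcal L_P(\hat h)\ge\tfrac12-nm\tau .$$
*If instead its length is bounded by any function of the sample sizes, the supremum is at least $1/2$.*

By [12], this class becomes privately learnable if the target sends its unlabeled sample to the sources first.

**Summary of Theoretical Analysis:** For tame classes under transformation shift, source data affect neither solvability nor, up to logarithms, the rate. For general VC classes they can be indispensable. All proofs are in the supplementary material.

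## 5 The Proposed Protocol

The protocol describes a decision region by the masses of its intersections with a few simpler sets. Those sets are described in the same way, recursively. No coordinate or weight is transmitted.

### 5.1 Separation Tower

A *separation tower* is a sequence $\mathcal F_0,\mathcal U_0,\mathcal F_1,\dots,\mathcal U_{D-1},\mathcal F_D$ of definable families of subsets of $\mathcal X$, each closed under $G$, such that for some integer $B\ge1$:

- **(T1)** $\mathcal F_0$ contains every $h^{-1}(y)$, and $\mathcal F_D\subseteq\{\emptyset,\mathcal X\}$.
- **(T2)** Every $F\in\mathcal F_j$ is a symmetric difference of $B$ members of $\mathcal U_j$.
- **(T3)** For all $U,V\in\mathcal U_j$, some $A\in\mathcal F_{j+1}$ contains $U\setminus V$ and is disjoint from $V\setminus U$.

For example, if $U$ and $V$ are the regions above two graphs, then $A$ is the cylinder over the set where the first graph is lower. It depends on one coordinate fewer. For every measure $Q$, (T3) gives
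$$Q(U\cap A)-Q(V\cap A)=Q(U\setminus V).\tag{2}$$

**Lemma 1** *Under Assumptions 1 and 2, if $G/G_0$ is torsion-free, a separation tower exists with $D=d+\dim(G/G_0)$.*

Let $\mathcal C$ be the union of the families in the tower. Let $\Delta(P,Q)$ be the supremum of $|P(E)-Q(E)|$ over the sets $E=A\cap A'$ and $E=A\triangle A'$ with $A,A'\in\mathcal C$. This pseudometric is $G$-invariant.

Definable families have finite VC dimension. By Sauer's lemma, we can fix an integer $L=O(\log m)$ such that $2^L>m$ and $\mathcal C$ has fewer than $2^L$ traces on any $m$ points.

### 5.2 Anchor Code

In the rest of this section, $P$ and $Q$ are empirical measures of $m$ points of $\mathcal X$. Fix a scale $\delta>0$ and put $\eta_j=(16BL)^{D-j}\delta$.

A member of $\mathcal F_D$ is named by one bit. For $j<D$, a member of $\mathcal F_j$ is named by the names of its $B$ components in (T2). It is decoded as the symmetric difference of the decoded components.

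To name $U\in\mathcal U_j$, put
$$\eta=\eta_{j+1},\qquad w=4\eta L,\qquad t_k=w-4\eta k.$$
An *anchor* is a pair $(A,v)$ consisting of a set and a number. For a list $\Lambda$ of anchors and $0\le t\le w$, let $N_P(\Lambda,t)$ be the largest size of a subfamily of $\mathcal U_j$ such that:

- every member $V$ satisfies $|P(V\cap A)-v|\le t$ for all $(A,v)\in\Lambda$;
- distinct members $V,V'$ satisfy $P(V\triangle V')>w-t$.

Distinct members have distinct traces, so $N_P(\Lambda,t)<2^L$.

**Algorithm 1** Naming $U$ under $P$.

1. Start with $k=0$ and an empty list $\Lambda$.
2. While some $A\in\mathcal F_{j+1}$ satisfies
$$N_P\big(\Lambda+(A,P(U\cap A)),\,t_{k+1}\big)\le\tfrac12N_P(\Lambda,t_k),$$
append this anchor to $\Lambda$ and increase $k$ by one.
3. Return $k$ and, for each $(A,v)\in\Lambda$, the name of $A$ and the integer $mv$.

**Algorithm 2** Decoding the name under $Q$.

1. Decode each anchor set $A$ to a set $A'$. Let $\Lambda'$ list the pairs $(A',v)$, and put $s=t_k-2\eta$.
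2. Call $V\in\mathcal U_j$ *popular* if every $A\in\mathcal F_{j+1}$ satisfies
$$N_Q\big(\Lambda'+(A,Q(V\cap A)),\,s\big)>\tfrac12N_Q(\Lambda',s).$$
3. Return a popular set, or $\emptyset$ if there is none.

### 5.3 Pseudo Labels and Private Release

The *code of $h$ under $P$* lists the names of the $K$ sets $h^{-1}(y)$ at every scale $\delta=2^{-i}\in[1/m,1]$.

At each scale, the target gives each of its points the least label whose decoded set contains it, or label 1 if there is none. Call these pseudo labels $\hat y_\delta$, and put $\kappa=K(16BL)^D$. The target finds the smallest scale $\delta$ for which some $\hat h\in\mathcal H$ satisfies
$$Q(\hat h\ne\hat y_{\delta'})\le\kappa\delta'\quad\text{for all scales }\delta'\ge\delta,\tag{3}$$
and outputs such an $\hat h$. The scale $\delta=1$ is always feasible.

**Proposition 1** *The code has $b=O(\log^{D+2}m)$ bits. For all $P,Q,h$ and every $g\in G$,*
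$$Q(\hat h\ne h\circ g^{-1})\le4\kappa\big(\Delta(gP,Q)+1/m\big).$$

For a labeled sample $S$, let $c(S)$ be the code of an empirical risk minimizer under the empirical marginal of $S$. The source publishes a string $z$ in the range of $c$ with probability proportional to
$$e^{-\alpha u(S,z)/2},\qquad u(S,z)=\min\{\mathrm{Hamming}(S,S'):c(S')=z\}.\tag{4}$$
For fixed $m$, all deterministic steps are first-order conditions. We resolve their choices by definable choice, so all maps are Borel.

## 6 Conclusion and Future Work

For neural network classes under transformation shift, a short private message can replace the source data. For general VC classes it cannot.

The results are information-theoretic. The protocol is not efficient, its logarithmic exponent is $O(d+\dim G)$, and its constants are very large. Some exponential dependence is unavoidable even with source data. A ReLU network with $O(\ell)$ units can alternate on $2^\ell$ consecutive integers [24], and the argument for Theorem 1(a), applied to a unit translation, then forces $m=\Omega(2^\ell)$ for small excess risk.

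Three questions remain open: polynomial dependence on $d$ for halfspaces, a good rate in Theorem 2, and a combinatorial characterization beyond tame classes.

# A Supplementary Material

## A.1 Facts Used

**(F1)** A definable family has finite VC dimension. Its members have a bounded number of connected components, each of them definable. Points of nonempty fibers, and representatives of definable equivalence classes, can be chosen definably [25].

**(F2)** A definable group is a real Lie group with a finite definable atlas, and definable homomorphisms are continuous [26].

**(F3)** A torsion-free definable group is connected, and its quotients by definable normal subgroups are torsion-free [27]. It has a chain of definable normal subgroups, from the trivial group to the whole group, with one-dimensional successive quotients [28, Theorem 4.5].

**(F4)** On a family of VC dimension $v\ge1$, the empirical measure of $m$ i.i.d. points has uniform error $O(\sqrt{(v+\log(1/\beta))/m})$ with probability at least $1-\beta$. This is the standard VC inequality.

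## A.2 Proof for Lemma 1

**Step 1.** We order the group directions. By (F3), there are definable subgroups $G_0\subset G_1\subset\dots\subset G_a=G$, normal in $G$, with $a=\dim(G/G_0)$. Each $G_{j+1}/G_j$ is one-dimensional, connected and torsion-free, so it is isomorphic to $\mathbb R$ as a Lie group. Let $\chi_j:G_{j+1}\to\mathbb R$ be the resulting homomorphism.

The two open half-lines are the components of the complement of the identity in $G_{j+1}/G_j$. Hence $\{\chi_j\ge0\}$ is definable. Conjugation by $G/G_0$ permutes the half-lines. It cannot exchange them, since otherwise $G/G_0$ would have a definable quotient of order two, contrary to (F3).

**Step 2.** We define equivalence relations $E_0,\dots,E_D$ and preorders $\preceq_0,\dots,\preceq_{D-1}$ on $\mathcal X$.

For $j\le a$, let $E_j$ be the relation of lying in the same $G_j$-orbit. For $j<a$, write $x\preceq_jx'$ if $x'=gx$ for some $g\in G_{j+1}$ with $\chi_j(g)\ge0$.

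Next let $\pi:\mathcal X\to\mathbb R^d$ definably select a representative of each $G$-orbit. Let $E_{a+i}$ mean that $\pi(x)$ and $\pi(x')$ agree in their first $d-i$ coordinates. For $i<d$, write $x\preceq_{a+i}x'$ if the points are $E_{a+i+1}$-equivalent and $\pi_{d-i}(x)\le\pi_{d-i}(x')$.

All these relations are definable and $G$-invariant. Two points are $\preceq_j$-comparable exactly when they are $E_{j+1}$-equivalent. The relation $E_D$ has one class.

**Step 3.** We claim that if $F$ ranges over a definable family of unions of $E_j$-classes, then membership in $F$ alternates boundedly often along $\preceq_j$-chains.

For $j<a$, a chain has the form $g_1x,g_2x,\dots$ with $\chi_j(g_i)$ nondecreasing. The set $\{g\in G_{j+1}:gx\in F\}$ is a union of $G_j$-cosets. By (F1) and (F2), its image in $G_{j+1}/G_j\cong\mathbb R$ has boundedly many components, uniformly in $x$ and $F$.

For $j=a+i$, membership along a chain depends only on $\pi_{d-i}$, through a definable family of subsets of $\mathbb R$. Again (F1) applies.

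**Step 4.** We build the families so that the members of $\mathcal F_j$ are unions of $E_j$-classes. This holds for $\mathcal F_0=\{h^{-1}(y)\}$ by the definition of $G_0$. For $F\in\mathcal F_j$, put
$$U_i(F)=\{x:\exists\,x_1\preceq_j\dots\preceq_jx_i\preceq_jx\text{ such that }x_l\in F\iff l\text{ is odd}\}.$$
These sets are upward closed and decrease with $i$. By Step 3, they are empty for $i>B_j$, for some $B_j$ independent of $F$.

Let $i$ be the largest index with $x\in U_i(F)$, or zero if there is none. Then $x\in F$ exactly when $i$ is odd, since otherwise $x_{i+1}=x$ would extend the chain. Therefore $F=U_1(F)\triangle\cdots\triangle U_{B_j}(F)$.

Take $\mathcal U_j=\{U_i(F):F\in\mathcal F_j,\ i\le B_j+1\}$. This family contains $\emptyset$, so (T2) holds with a common $B$ after padding.

**Step 5.** For $U,V\in\mathcal U_j$, let $A(U,V)$ be the union of the $E_{j+1}$-classes that meet $U\setminus V$. Let $\mathcal F_{j+1}$ consist of these sets.

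A point of $U\setminus V$ cannot be comparable with a point of $V\setminus U$, because both $U$ and $V$ are upward closed. This proves (T3). Both constructions are definable and commute with $G$. Since $E_D$ has one class, (T1) holds. ∎

## A.3 Proof for Proposition 1

**Step 1.** We bound the length. The set $U$ satisfies all its own anchors, so every count in Algorithm 1 is at least one. The first count is below $2^L$, and each iteration at least halves it. The algorithm therefore stops with $k\le L-1$, and all tolerances used lie in $[0,w]$.

If names in $\mathcal F_{j+1}$ need at most $b'$ bits, where $b'\ge L$, then a name in $\mathcal U_j$ needs at most $L+(L-1)(b'+L)\le2Lb'$ bits. There are at most $L$ scales, so $b\le KL^2(2BL)^D$.

**Step 2.** We remove $g$. Every family is closed under $G$. Applying $g$ to all the sets in a run of the encoder on $(P,F)$ gives a legal run on $(gP,gF)$ with the same output. It therefore suffices to treat $g=1$, provided we treat every legal run.

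Assume $\Delta(P,Q)\le\delta$. We show by downward induction that each $F\in\mathcal F_j$ is decoded to a set $F'$ with $Q(F\triangle F')\le\eta_j$. This is clear for $j=D$. Assume it for $j+1$, and fix $U\in\mathcal U_j$ with final list $\Lambda$ of length $k$.

**Step 3.** We claim that $U$ is popular. Recall that $\delta\le\eta$. For $V\in\mathcal U_j$ and any listed anchor set $A$, the induction hypothesis gives
$$|P(V\cap A)-Q(V\cap A')|\le\delta+\eta\le2\eta .$$
For any $A\in\mathcal F_{j+1}$, replacing $P$ by $Q$ changes $P(V\cap A)-P(U\cap A)$ by at most $2\delta\le2\eta$. It changes pairwise distances by at most $\delta$.

A subfamily counted under one measure is thus counted under the other once the tolerance grows by $2\eta$. Since $t_{k+1}+2\eta=s=t_k-2\eta$, every $A\in\mathcal F_{j+1}$ satisfies
$$
\begin{aligned}
N_Q\big(\Lambda'+(A,Q(U\cap A)),s\big)&\ge N_P\big(\Lambda+(A,P(U\cap A)),t_{k+1}\big)\\
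&>\tfrac12N_P(\Lambda,t_k)\ \ge\ \tfrac12N_Q(\Lambda',s).
\end{aligned}
$$
The strict inequality is the stopping condition of Algorithm 1.

**Step 4.** We claim that every popular $V$ is close to $U$. Suppose that $|Q(U\cap A)-Q(V\cap A)|>w+s$ for some $A\in\mathcal F_{j+1}$. Take the two subfamilies that witness the popularity of $U$ and of $V$ at $A$.

A member of the first and a member of the second have masses in $A$ that differ by more than $w-s$. Their $Q$-distance therefore exceeds $w-s\ge0$. So the subfamilies are disjoint, and their union is admissible for $N_Q(\Lambda',s)$. But the union has more than $N_Q(\Lambda',s)$ members, a contradiction.

Applying (2) in both directions now gives $Q(U\triangle V)\le2(w+s)\le16L\eta$. Summing over the $B$ components in (T2) completes the induction.

**Step 5.** Let $\delta^*$ be the smallest scale that is at least $\Delta(P,Q)$. Then $\delta^*\le2\Delta(P,Q)+2/m$. At every scale $\delta\ge\delta^*$, the induction gives $Q(h\ne\hat y_\delta)\le K\eta_0=\kappa\delta$.

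Hence $h$ satisfies (3) at $\delta^*$, and the selected scale is at most $\delta^*$. Both $h$ and $\hat h$ are within $\kappa\delta^*$ of $\hat y_{\delta^*}$, so $Q(\hat h\ne h)\le2\kappa\delta^*$. ∎

## A.4 Proof for Theorem 1 and Corollary 1

**Step 1.** We prove (a). Let $g$ have order $q$ modulo $G_0$, and choose $h,x$ with $h(gx)\ne h(x)$. The sequence $h(g^jx)$ is $q$-periodic and nonconstant.

Let every source be the law $P$ of $(g^jx,h(g^jx))$, with $j$ uniform in $[qM]$. The targets $P$ and $gP$ are both realizable and have zero residual shift. Their marginals are within $1/(qM)$ in total variation. Every predictor $f$ satisfies
$$\mathcal L_P(f)+\mathcal L_{gP}(f)\ge\frac{\#\{2\le j\le qM:h(g^jx)\ne h(g^{j-1}x)\}}{qM}\ge\frac{M-1}{qM}.$$
The two expected risks of any learner therefore sum to at least $1/q-(m+1)/(qM)$. Let $M\to\infty$.

**Step 2.** We turn to (b). The score $u$ changes by at most one between neighboring samples, so (4) is $\alpha$-private [17].

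The string $c(S)$ has score zero, and there are at most $2^b$ strings. With probability at least $1-\beta/2$, the published string is therefore $c(S')$ for some $S'$ that differs from $S$ in a fraction at most
$$\rho=\frac{2(b+\log(2/\beta))}{\alpha m}$$
of its entries.

**Step 3.** Apply (F4) to the sets defining $\Delta$, the source loss sets, and the sets $\{h\ne h'\}$. With probability at least $1-\beta/2$, all source and target deviations are at most some $\xi=O(\sqrt{\log(2/\beta)/m})$.

Choose $g$ with $d_{\rm TV}(gP^i,P^t)\le\sigma':=\sigma_i+1/m$. Let $P$ and $Q$ be the empirical marginals of $S'$ and $T$. Then
$$\Delta(gP,Q)\le\rho+2\xi+\sigma'.$$
Let $h$ be the empirical risk minimizer encoded in $c(S')$. Then $h\circ g^{-1}$ minimizes the empirical risk on $gS'$, so $\mathcal E_{P^t}(h\circ g^{-1})\le2(\rho+\xi+\sigma')$. Proposition 1 gives
$$\mathcal E_{P^t}(\hat h^i)\le2(\rho+\xi+\sigma')+\xi+4\kappa(\rho+2\xi+\sigma'+1/m).$$
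Since $\kappa=O(\log^Dm)$ and $b=O(\log^{D+2}m)$, this proves (1).

**Step 4.** For the corollary, take a union bound over the sources. We may assume $\xi\le r(0)$.

For (i), put $R=\inf_{\mathcal H}\mathcal L_{P^t}+r(\sigma)$. More than half of the $\hat h^i$ have risk at most $R$. These are pairwise within $2R+\xi$ in disagreement on $T$. Select the candidate with the smallest ball that contains more than half of the candidates. That ball has radius at most $2R+\xi$ and contains a predictor of risk at most $R$. Its center therefore has risk at most $3R+2\xi$.

For (ii), minimize the error on the labeled examples and apply Hoeffding's inequality. ∎

## A.5 Proof for Theorem 2

**Step 1.** Enlarge $\mathcal D$ so that it is closed under $G$ and contains every $h^{-1}(y)$. For labeled distributions, put
$$\mathsf d(\mu,\nu)=\sum_y\sup_{A\in\mathcal D}|\mu(A\times\{y\})-\nu(A\times\{y\})|,\qquad\bar{\mathsf d}(\mu,\nu)=\inf_g\mathsf d(g\mu,\nu).$$
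Both are pseudometrics. We identify labeled tuples with their empirical measures, and write $P^h$ for the law of $(x,h(x))$ with $x\sim P$.

Let $\zeta=\epsilon/8$. By (F4), fix $k$ such that $k$ draws from any $\mu$ are within $\mathsf d$-distance $\zeta$ of $\mu$ with probability at least $0.9$.

**Step 2.** For a labeled $k$-tuple $R$ and $\mathbf x\in\mathcal X^k$, define
$$H_R(\mathbf x)=\{\mathbf y\in[K]^k:\bar{\mathsf d}(R,(\mathbf x,\mathbf y))\le3\zeta\}.$$
The maps $H_R$ form a definable class on $\mathcal X^k$ with a finite label set. Under the diagonal action of $G$, we have $H_R\circ g=H_R$. The relevant quotient group is thus trivial, and Lemma 1 and Proposition 1 apply to this class.

**Step 3.** We define the protocol. Split each sample into $\lfloor m/k\rfloor$ blocks of size $k$.

Given $S$, choose an empirical risk minimizer $h$. Choose a $k$-tuple $R$ within $\mathsf d$-distance $\zeta$ of $S$ relabeled by $h$; one exists by Step 1. Let $c(S)$ be the code of $H_R$ under the empirical measure of the unlabeled blocks, and release it through (4).

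The target decodes $\hat H$. It outputs an $\hat h\in\mathcal H$ that maximizes the number of its blocks $\mathbf x$ with $\hat h(\mathbf x)\in\hat H(\mathbf x)$.

**Step 4.** Write $P=P_X^i$ and $Q=P_X^t$. Below, $o(1)$ tends to zero as $m\to\infty$ and $\sigma_0\to0$, uniformly over domains.

As in A.4, with probability at least $1-\beta$, the release is $c(S')$ for an $S'$ that differs from $S$ in an $o(1)$ fraction of blocks, and uniform convergence holds on all definable families used here. Let $h$ and $R$ be the choices made for $S'$. Then $\mathcal E_{P^i}(h)=o(1)$, and $\mathsf d(R,P^h)\le2\zeta$ for large $m$. Hence
$$P^k\{\mathbf x:h(\mathbf x)\in H_R(\mathbf x)\}\ge0.9 .$$
Choose $g_0$ with $d_{\rm TV}(g_0P^i,P^t)\le2\sigma_0$. Since $H_R$ is invariant, $h\circ g_0^{-1}$ passes the same test with $Q^k$-probability at least $0.9-o(1)$. By Proposition 1, $\hat H=H_R$ on all but an $o(1)$ fraction of target blocks. Maximality of $\hat h$ and uniform convergence give
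$$Q^k\{\mathbf x:\hat h(\mathbf x)\in H_R(\mathbf x)\}\ge0.9-o(1)>0.1 .$$

**Step 5.** By Step 1, some $\mathbf x$ in this last set also satisfies $\mathsf d((\mathbf x,\hat h(\mathbf x)),Q^{\hat h})\le\zeta$. The triangle inequality gives $\bar{\mathsf d}(P^h,Q^{\hat h})\le2\zeta+3\zeta+\zeta$. So $\mathsf d(g(P^h),Q^{\hat h})\le7\zeta$ for some $g$.

Summing over labels proves the first assertion. Taking $A=\hat h^{-1}(y)$ for each $y$ shows that $gP(\hat h\ne h\circ g^{-1})\le7\zeta$. Therefore $\mathcal E_{gP^i}(\hat h)\le7\zeta+o(1)\le\epsilon$. ∎

## A.6 Proof for Theorem 3

Labels in this proof are $\pm1$, and $\bar P$ denotes $P$ with its labels reversed.

**Step 1.** We construct the class, following [29] for the graphs. For each $\ell\ge1$, take a sufficiently large prime $p>3^{10\ell}+1$. Let $\Gamma_\ell$ be the Cayley graph of $SL_2(\mathbb F_p)$ with generators
$$\begin{pmatrix}1&\pm2\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\\pm2&1\end{pmatrix}.$$
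Over $\mathbb Z$, these matrices generate a free group of rank two. A word of length at most $10\ell$ has entries of absolute value at most $3^{10\ell}$. If it equals $\pm I$ modulo $p$, it equals $\pm I$ over $\mathbb Z$, and so it is trivial. Thus $\Gamma_\ell$ has girth greater than $10\ell$, and each $v$ is at distance greater than $10\ell$ from $-v$.

The reductions modulo large primes of a fixed finite set generating a non-elementary subgroup of $SL_2(\mathbb Z)$ give expanders [30, Theorem 1]. So the lazy random walk on $\Gamma_\ell$ has norm at most $\lambda<1$ on mean-zero functions, with $\lambda$ independent of $\ell$.

Let $\mathcal X$ be the disjoint union of the $\Gamma_\ell$. Each hypothesis is positive exactly on a ball of radius $\ell$ in some $\Gamma_\ell$.

**Step 2.** The VC dimension is at most two. Three shattered points would lie in one ball. These points, and the centers of all balls containing any of them, lie within $2\ell$ of its center. By the girth bound, all distances among them are realized in a tree.

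Let $c$ be the median of the three points, and let $x_3$ be the point closest to $c$. From any center, the path to at least one of $x_1,x_2$ passes through $c$. Hence every ball containing $x_1$ and $x_2$ contains $x_3$, a contradiction.

Steps 3–5 prove the following statement.

> **Claim.** Let $\Phi$ map labeled $k$-tuples into the unit ball of a real Hilbert space. For every $\theta>0$, some realizable $P$ satisfies $\|\mathbb E_{P^k}\Phi-\mathbb E_{\bar P^k}\Phi\|\le\theta$.

**Step 3.** Let $\omega=(v_1,\dots,v_\ell)$ be a stationary lazy walk on $\Gamma_\ell$. For nonempty $I\subseteq[\ell]$, let $P_{I,\omega}$ be the law of $(yv_t,y)$, where $t\in I$ and $y=\pm1$ are uniform and independent. The ball around $v_1$ realizes this domain, and $\bar P_{I,\omega}=P_{I,-\omega}$.

For a $k$-set $J\subseteq[\ell]$, let $\phi_J(\omega)$ be the average of $\Phi((y_iv_{t_i},y_i)_{i\le k})$ over all signs $y_i$ and all orderings $(t_i)$ of $J$. Put
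$$\psi_J(\omega)=\tfrac12\big(\phi_J(\omega)-\phi_J(-\omega)\big).$$
As a Hilbert-valued $L^2$ function of $\omega$, it has norm at most one. It has mean zero because $\omega$ and $-\omega$ have the same law. If $\max J<\min J'$, conditioning on the walk at these two times and using the Markov property gives
$$|\langle\psi_J,\psi_{J'}\rangle|\le\lambda^{\min J'-\max J}.\tag{5}$$

**Step 4.** We extend this near-orthogonality to interlaced sets. Fix $\gamma\in(0,1)$, put $R=\lceil1/\gamma\rceil$, and choose an integer $s$ with $\lambda^s\le\gamma$. The *pattern* of $(J,J')$ records the positions of $J$ and $J'$ in their ordered union.

Color the sets of size at most $2k$ by the inner products of all their patterns, rounded to precision $\gamma$. If $\ell$ is large in terms of $k,\gamma,s$, Ramsey's theorem gives a set $I$ of $2R+2k$ multiples of $s$ with the following property. Within $I$, every inner product of pattern $\pi$ is within $\gamma$ of a constant $c_\pi\in[-1,1]$.

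Let $\pi,\pi'$ be patterns of disjoint pairs that differ by exchanging an element of $J$ with an adjacent element of $J'$. Place the other $2k-2$ elements in $I$, forming sets $J_0$ and $J_0'$. Leave $2R+1$ consecutive elements of $I$ free at the position of the exchange, and let $j$ be the middle one.

Let $X^-$ and $X^+$ be the averages of $\psi_{J_0\cup\{i\}}$ over the first $R$ and the last $R$ free elements $i$. All inner products between distinct vectors of this form are within $\gamma$ of one constant. That constant cancels when we expand the square, so
$$\|X^--X^+\|^2\le R^{-2}(4R+4R^2\gamma)\le8\gamma .$$
Pairing with $\psi_{J_0'\cup\{j\}}$ gives $|c_\pi-c_{\pi'}|\le2\gamma+\sqrt{8\gamma}\le5\sqrt\gamma$.

At most $k^2$ exchanges turn any disjoint pattern into the one with $\max J<\min J'$. By (5), the constant of that pattern has absolute value at most $2\gamma$. Therefore all disjoint $J,J'\subseteq I$ satisfy
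$$|\langle\psi_J,\psi_{J'}\rangle|\le3\gamma+5k^2\sqrt\gamma\le8k^2\sqrt\gamma .$$

**Step 5.** Two independent uniform $k$-subsets of $I$ intersect with probability at most $k^2\gamma$. Hence
$$\mathbb E_\omega\|\mathrm{avg}_{J\subseteq I}\,\psi_J(\omega)\|^2\le9k^2\sqrt\gamma,$$
and for some $\omega$ the average has norm at most $3k\gamma^{1/4}$.

Among $k$ independent times from $I$, a repetition has probability at most $k^2/(2|I|)$. For $P=P_{I,\omega}$, it follows that
$$\|\mathbb E_{P^k}\Phi-\mathbb E_{\bar P^k}\Phi\|\le6k\gamma^{1/4}+2k^2/|I|\le6k\gamma^{1/4}+k^2\gamma .$$
Taking $\gamma$ small proves the Claim.

**Step 6.** We bound the information in the message. Let $S$ be the pooled sample, of size $M=nm$, and include the public randomness in the message $Z$. There are countably many samples, so the laws of $Z$ have densities $p(z\mid S)$ with respect to one measure. Put $\bar p=\mathbb E_{S\sim P^M}\,p(\cdot\mid S)$. We find $W$ and $\tau'$, independent of $P$, such that
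$$\Pr[p(Z\mid S)>W\bar p(Z)]\le\tau'.\tag{6}$$

For a private message, let $p_i$ be its density given the first $i$ examples. Averaging the privacy inequality gives $p_i(E)\le e^\alpha p_{i-1}(E)+\tau$. For $E=\{p_i>2e^\alpha p_{i-1}\}$, this implies $p_i(E)\le2\tau$. A union bound over $i$ proves (6) with $W=(2e^\alpha)^M$ and $\tau'=2M\tau$.

For a message of $b$ bits, take the reference measure to be the law of the public randomness times counting measure. Then $p\le1$, and the probability in (6) is at most $\Pr[\bar p(Z)<1/W]\le2^b/W$. Thus $\tau'$ can be arbitrarily small.

**Step 7.** Let $f(z,T,x)\in[-1,1]$ be the target's mean prediction at $x$. Apply the Claim to the $L^2$-valued map
$$\Phi\big(S,T,(x,y)\big):\ z\longmapsto y\,f(z,T,x)\sqrt{p(z\mid S)},$$
which ignores the labels of $T$ and has norm at most one.

For the resulting $P$, put $a(z)=\mathbb E_P[yf(z,T,x)]$. Passing to $\bar P$ preserves the unlabeled data and negates $a$. Hence
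$$\mathbb E_P\Phi-\mathbb E_{\bar P}\Phi=a\cdot\big(\mathbb E_P\sqrt p+\mathbb E_{\bar P}\sqrt p\big).$$
Both terms in parentheses are nonnegative, so $\|a\cdot\mathbb E_P\sqrt p\|_2\le\theta$. Outside the event in (6), we have $p\le\sqrt{W\bar p}\,\sqrt p$. By Cauchy–Schwarz,
$$1-2\,\mathbb E\,\mathcal L_P(\hat h)=\mathbb E\,a(Z)\le\tau'+\int|a|\,\sqrt{W\bar p}\ \mathbb E_P\sqrt p\ \le\ \tau'+\sqrt W\,\theta .$$
Letting $\theta\to0$ gives $\sup_P\mathbb E\,\mathcal L_P(\hat h)\ge(1-\tau')/2$. Step 6 now yields both assertions. ∎
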